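\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts}

\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\def\B{{\mathcal B}}
\def\M{{\mathcal M}}
\def\yh{{\widehat{y}}}
\def\eh{{\widehat{\eta}}}
\def\sign{{\rm sign}}
\def\PL{{\mbox{\rm PL}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{A pigeonhole analysis of region-based active learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the label complexity theorem of Dasgupta and Freund for region-based active learning. To each query budget $m$ we attach one set of fewer than $m/2$ data points. Some round of querying within the budget must miss this set, and such a round certifies that the promised labels are correct and will stay so. The only tail bound needed has a two-line proof. The number of queries is the same as in the original theorem, while the required sample size per region and the failure probability are smaller.
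\end{abstract}

\section{Introduction}

An \emph{active learner} holds a set $X$ of $n$ unlabeled points and pays for each label that it looks at. The label of $x \in X$ is a random sign $Y_x \in \{-1,+1\}$, independent of the other labels, with unknown mean
$$ \eta(x) = \E[Y_x] \in [-1,1] .$$
The learner would like to recover the \emph{Bayes-optimal} labels $g^*(x) = \sign(\eta(x))$ from few queries. Where $\eta(x) = 0$, we fix $g^*(x) \in \{-1,+1\}$ arbitrarily. There are two parameters $0 < \gamma, \delta < 1$: the weakest bias worth detecting, and the permitted chance of failure.

Dasgupta and Freund \cite{DF23} gave an algorithm for this problem that estimates the average label in overlapping regions of many sizes. It alternates \emph{background} queries, which sweep $X$ in random order, with \emph{focused} queries near points whose regions disagree. Their main result \cite[Theorem 7]{DF23} assumes nothing about $X$ or $\eta$, and bounds the number of queries after which a given point is permanently labeled correctly. Our purpose is to prove it more simply.

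\subsection{Two simplifications}

The first simplification concerns \emph{the progress of the algorithm}. The original proof divides the budget into two phases. It follows background queries through the first and focused queries through the second, splits into cases according to how many focused queries occur, and controls sample sizes level by level. We instead pool all the queries that might be needed into one set, and examine a single round in which no point of that set is queried. The background query of this round shows that the large regions are finished. Its focused query, or the lack of one, shows that no conflict at a relevant scale is waiting to be examined.

The second concerns \emph{estimation}. The average label in a region is a ratio, since the sample size is random. The original proof bounds the denominator by Chernoff's inequality and the numerator by Bernstein's, carries both errors through the division, and treats fully sampled regions separately. We clear the denominator first. What remains is a sum of independent terms with negative drift, and the inequality that handles it also bounds the size of the pooled set.

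\subsection{Results}

Section~\ref{sec:algorithm} describes the algorithm and Section~\ref{sec:analysis} lays out the analysis. Theorem~\ref{thm:main} is the theorem of \cite{DF23} with the same query bound, with $20$ in place of $192$ in the sample size requirement, and with failure probability $\delta$ in place of $2\delta$. The argument also gives the global form \cite[Theorem 21]{DF23}, for all budgets at once. We do not revisit the applications to particular data distributions. The complete proof is in Appendix~\ref{sec:proofs} and relies on no result from \cite{DF23}.

The analysis in \cite{DF23} depends on two rules about when estimates become available, which its pseudocode leaves out. We state them as (W1) and (W2) below. Appendix~\ref{sec:rules}, which is not part of the proof, shows that the original theorem is false if either is dropped.

\subsection{Related work}

Earlier analyses of nonparametric active learning treated smooth decision boundaries \cite{CN08}, hierarchical clusterings \cite{DH08}, dyadic partitions \cite{M12}, and nearest neighbor rules \cite{KSU16}. These concern other algorithms. The only previous proof we know of the present theorem is that of \cite{DF23}.

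The algorithm, the critical levels, the boundary sets, and the levels $a,b$ in Definition~\ref{def:pool} all come from \cite{DF23}. Lemma~\ref{lemma:levels} is their Lemma 4, with essentially their proof, and their Lemma 6 reappears as one line in the proof of Lemma~\ref{lemma:miss}.

The probabilistic tools are classical. Rewriting a statement about a ratio as one about a linear combination is the device behind Fieller's confidence intervals \cite{F54}. Lemma~\ref{lemma:tail} is the usual first step towards Bernstein's inequality; see for instance the proof of \cite[Theorem 1]{BLLRS11}. Coordinating samples through one random number per point, as the algorithm does, goes back to survey sampling \cite{BEJ72}.

\section{The algorithm of Dasgupta and Freund}
\label{sec:algorithm}

\subsection{Regions and their samples}

The algorithm is given a nonempty family $\B$ of regions, called \emph{balls}, and a sample size parameter $k$. A ball matters only through the data it contains, so we treat it as a subset of $X$. Its \emph{level} is the integer $0 \leq \ell < \lg n$ with
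$$ n/2^{\ell+1} \leq |B| < n/2^\ell .$$
(The sets $\emptyset$ and $X$ have no level and play no role.) Write $\B(x)$ for the balls containing $x$, and $\B_\ell(x)$, $\B_{\leq \ell}(x)$, $\B_{\geq \ell}(x)$ for those among them at the indicated levels. Let $\M_\ell(x)$ consist of the members of $\B_{\leq \ell}(x)$ that are minimal under inclusion.

Every $z \in X$ receives a number $T_z$, uniform on $[0,1]$ and independent of everything else. The \emph{query set} of a ball $B$ at level $\ell$ is
$$ \Gamma(B) = \{z \in B: T_z \leq \tau_\ell\}, \qquad \mbox{where } \tau_\ell = \min(2^{\ell+2}k/n,\ 1) .$$
No point will be queried twice, so we may suppose that all labels $Y_z$ are drawn in advance. The \emph{bias} $\eta_X(B)$ is the average of $\eta$ over $B$, and $\eh(B)$ is the average of the labels in $\Gamma(B)$.

\subsection{Estimates for balls and for points}

Every estimate starts out as $\bot$, meaning unavailable. When all of $\Gamma(B)$ has been queried, the estimate $\yh(B)$ becomes $\sign(\eh(B))$ if $|\eh(B)| \geq \gamma/2$, and $0$ otherwise. When all balls in $\B_\ell(x)$ have estimates, the \emph{possible labels} of $x$ at level $\ell$ are
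$$ \PL_\ell(x) = \{\yh(B): B \in \M_\ell(x)\} \cap \{-1,+1\} .$$
The estimate $\yh_\ell(x)$ then becomes $s$ if $\PL_\ell(x) = \{s\}$, becomes $0$ if $\PL_\ell(x)$ is empty, and becomes the conflict symbol ``!'' if both signs are present. These assignments are subject to two waiting rules.
\begin{enumerate}
\item[(W1)] A ball with fewer than $k$ points never receives an estimate.
\item[(W2)] $\yh_\ell(x)$ stays at $\bot$ until the balls it is computed from, those in $\M_\ell(x)$, have estimates.
\end{enumerate}
Rule (W1) follows from the description in \cite[Section 2.2]{DF23} and matches the hypothesis of their Lemma 18. Rule (W2) is used tacitly in the proof of their Lemma 4(a). Note that an available estimate never changes.

\subsection{Rounds of querying}

The algorithm keeps an \emph{uncertainty set} at each level:
$$ U_0 = \{x: \yh_0(x) = \bot\}, \qquad U_\ell = \{x: \yh_{\ell-1}(x) = \,! \mbox{ and } \yh_\ell(x) = \bot\} \quad (\ell \geq 1) .$$
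It repeats the round shown in Figure~\ref{fig:round} while unqueried points remain; a budget merely cuts this run short. At any moment, the output $\yh(x)$ is the value of $\yh_\ell(x)$ at the largest $\ell$ for which this value is $\pm 1$, or $0$ if there is no such $\ell$.

\begin{figure}[h!]
\framebox{
\begin{minipage}{6.3in}
\begin{enumerate}
\item \emph{Focused query.} Take the least $\ell$ with $U_\ell \neq \emptyset$, and let
$$ S = \bigcup_{u \in U_\ell} \ \bigcup_{B \in \B_\ell(u)} \Gamma(B) .$$
Query the unqueried point of $S$ with least $T_z$. Skip this step if there is no such level or point.
\item \emph{Background query.} Query the unqueried point of $X$ with least $T_z$, if there is one.
\item \emph{Update.} Bring the $\yh(B)$, then the $\yh_\ell(x)$, and then the $U_\ell$ up to date.
\end{enumerate}
\end{minipage}}
\caption{One round of the algorithm.}
\label{fig:round}
\end{figure}

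\section{Analysis of the algorithm}
\label{sec:analysis}

The set $X$, the family $\B$, and the function $\eta$ are arbitrary. Throughout the analysis we assume
\begin{equation}
k \ \geq \ \frac{20}{\gamma^2} \ln \frac{4|\B|}{\delta} .
\label{eq:k}
\end{equation}

\subsection{Accuracy of the estimates}

We first need every ball that can receive an estimate to receive a good one.
\begin{lemma}
With probability at least $1-\delta/2$, every ball with $|B| \geq k$ has $\Gamma(B) \neq \emptyset$ and $|\eh(B) - \eta_X(B)| < \gamma/2$.
\label{lemma:accurate}
\end{lemma}
When this event holds we call the run \emph{accurate}.

\subsection{Critical levels and boundary sets}

The query bound is expressed through the following quantities, none of which is random.
\begin{defn}[\cite{DF23}]
Let $x \in X$ and $s = g^*(x)$.
\begin{itemize}
\item $L_1(x)$ is the least level of a ball $B_o \in \B(x)$ such that $s \cdot \eta_X(B) \geq \gamma$ for all $B \in \B(x)$ with $B \subseteq B_o$.
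\item $L_2(x)$ is the least $\ell \geq 0$ such that every $B \in \B(x)$ with $s \cdot \eta_X(B) < 0$ has level less than $\ell$ and contains some $B' \in \B_{\leq \ell}(x)$ with $s \cdot \eta_X(B') \geq 0$.
\end{itemize}
The minimum of an empty set is $\infty$. The \emph{boundary set} at level $\ell$ is
$$ \Delta_\ell = \bigcup_{u \in X:\, L_2(u) \geq \ell} \ \bigcup_{B \in \B_\ell(u)} B .$$
\end{defn}
In \cite{DF23}, critical levels are left undefined where $\eta = 0$. Such points can have conflicts, so the boundary sets must account for them. Giving them $L_2 = \infty$ instead would only enlarge the $\Delta_\ell$ and weaken the theorem.

From level $L_1(x)$ on, the right label is always possible. From level $L_2(x)$ on, the wrong one never is.
\begin{lemma}
In an accurate run, whenever $\yh_\ell(x) \neq \bot$:
\begin{enumerate}
\item[(a)] if $\ell \geq L_1(x)$ then $\yh_\ell(x) \in \{g^*(x), \,!\}$;
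\item[(b)] if $\ell \geq L_2(x)$ then $\yh_\ell(x) \in \{g^*(x), 0\}$.
\end{enumerate}
\label{lemma:levels}
\end{lemma}

\subsection{The pool and label complexity}

We now define the set against which rounds are counted.
\begin{defn}[Pool $R_m$]
For an integer $m$ with $32k \leq m \leq n$, let $a = \lfloor \lg (m/32k) \rfloor$, and let $b$ be the largest integer in $[a, \lg(n/2k)]$ with $\sum_{a < \ell \leq b} |\Delta_\ell| \tau_\ell \leq m/8$. The \emph{pool} for budget $m$ is
$$ R_m \ = \ \{z \in X: T_z \leq \tau_a\} \ \cup \bigcup_{a < \ell \leq b} \{z \in \Delta_\ell: T_z \leq \tau_\ell\} .$$
A round \emph{misses} $R_m$ if it queries no point of $R_m$.
\label{def:pool}
\end{defn}

The pool is small, and a single miss settles the labels.
\begin{lemma}
With probability at least $1-\delta/2$, we have $|R_m| < m/2$ for all $32k \leq m \leq n$.
\label{lemma:pool}
\end{lemma}

\begin{lemma}
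Suppose a round of an accurate run misses $R_m$. Then from the start of that round onward, $\yh(x) = g^*(x)$ for every $x$ with $L_1(x) \leq a$ and $L_2(x) \leq b$.
\label{lemma:miss}
\end{lemma}

Since $m$ queries take at least $m/2$ rounds, the pigeonhole principle supplies a miss within the budget. This is all that the main theorem requires.

\begin{thm}
Suppose $k \geq (20/\gamma^2) \ln (4|\B|/\delta)$. With probability at least $1-\delta$, every $x \in X$ with $L_2(x) \leq \lg (n/2k)$ has $\yh(x) = g^*(x)$ at all times when the number of queries made is at least
$$ m_o(x) = 32k \cdot \max\bigg( 2^{L_1(x)}, \ \frac{1}{n} \sum_{\ell=0}^{L_2(x)} |\Delta_\ell| \, 2^\ell \bigg) .$$
\label{thm:main}
\end{thm}

\begin{thebibliography}{9}

\bibitem{BLLRS11}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire.
Contextual bandit algorithms with supervised learning guarantees.
In {\em AISTATS}, 2011. arXiv:1002.4058.

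\bibitem{BEJ72}
K.~R.~W. Brewer, L.~J. Early, and S.~F. Joyce.
Selecting several samples from a single population.
{\em Australian Journal of Statistics}, 14, 1972.

\bibitem{CN08}
R.~Castro and R.~Nowak.
Minimax bounds for active learning.
{\em IEEE Transactions on Information Theory}, 54, 2008.

\bibitem{DF23}
S.~Dasgupta and Y.~Freund.
Active learning using region-based sampling.
arXiv:2303.02721, 2023.

\bibitem{DH08}
S.~Dasgupta and D.~Hsu.
Hierarchical sampling for active learning.
In {\em ICML}, 2008.

\bibitem{F54}
E.~C. Fieller.
Some problems in interval estimation.
{\em Journal of the Royal Statistical Society, Series B}, 16, 1954.

\bibitem{KSU16}
A.~Kontorovich, S.~Sabato, and R.~Urner.
Active nearest-neighbor learning in metric spaces.
arXiv:1605.06792, 2016.

\bibitem{M12}
S.~Minsker.
Plug-in approach to active learning.
{\em Journal of Machine Learning Research}, 13, 2012.

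\end{thebibliography}

\appendix

\section{Technicalities: the proof}
\label{sec:proofs}

\subsection{A tail bound}

\begin{lemma}
For finitely many independent random variables $V_z \in [-1,1]$ and any real $t$,
$$ \pr\Big( \sum_z V_z \geq t \Big) \ \leq \ \exp\Big( -t + \sum_z \E[V_z + V_z^2] \Big) .$$
\label{lemma:tail}
\end{lemma}
\begin{proof}
Since $e^v \leq 1 + v + v^2$ on $[-1,1]$, we have $\E[e^{V_z}] \leq 1 + \E[V_z + V_z^2] \leq \exp(\E[V_z + V_z^2])$. Multiply over $z$ and apply Markov's inequality to $\exp(\sum_z V_z)$.
\end{proof}

\subsection{Accuracy of the estimates: Proof of Lemma~\ref{lemma:accurate}}

Fix a sign $s$ and a ball $B$ at level $\ell$ with $|B| \geq k$. Note that $\tau_\ell |B| \geq \min(2k, |B|) \geq k$. For $z \in B$, put
$$ D_z = s\,(Y_z - \eta_X(B)) - \frac{\gamma}{2}, \qquad V_z = \frac{\gamma}{5} \, D_z \, {\bf 1}(T_z \leq \tau_\ell) \ \in \ [-1,1] .$$
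If $Z$ is a uniformly random point of $B$, then $Y_Z$ is a random sign with mean $\eta_X(B)$. So $D_Z$ has mean $-\gamma/2$ and variance at most $1$, which gives $\E[D_Z^2] \leq 5/4$. Hence
$$ \sum_{z \in B} \E[V_z + V_z^2]
\ = \ \tau_\ell |B| \left( \frac{\gamma}{5}\, \E[D_Z] + \frac{\gamma^2}{25}\, \E[D_Z^2] \right)
\ \leq \ \tau_\ell |B| \left( -\frac{\gamma^2}{10} + \frac{\gamma^2}{20} \right)
\ \leq \ -\frac{k\gamma^2}{20} .$$
By Lemma~\ref{lemma:tail} with $t = 0$ and by (\ref{eq:k}), the sum $\sum_{z \in \Gamma(B)} D_z$ is negative except with probability at most $\delta/(4|\B|)$. Take a union bound over balls and signs. If the sum is negative for both signs, then $\Gamma(B) \neq \emptyset$, and dividing by $|\Gamma(B)|$ gives $|\eh(B) - \eta_X(B)| < \gamma/2$. $\Box$

\subsection{Critical levels: Proof of Lemma~\ref{lemma:levels}}

Let $s = g^*(x)$. By (W2), all balls in $\M_\ell(x)$ have estimates, and by (W1), accuracy applies to them.

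For (a), the ball $B_o$ that defines $L_1(x)$ lies in $\B_{\leq \ell}(x)$, so it contains some $B \in \M_\ell(x)$. Then $s \cdot \eta_X(B) \geq \gamma$, so $\yh(B) = s$ and $s \in \PL_\ell(x)$.

For (b), any $B \in \B(x)$ with $s \cdot \eta_X(B) < 0$ contains a ball of $\B_{\leq \ell}(x)$ with a different bias, and so is not minimal. Thus every $B \in \M_\ell(x)$ has $s \cdot \eta_X(B) \geq 0$ and hence $\yh(B) \neq -s$. So $-s \notin \PL_\ell(x)$. $\Box$

\subsection{The size of the pool: Proof of Lemma~\ref{lemma:pool}}

Whether $z$ belongs to $R_m$ depends on $T_z$ alone, and $\E|R_m| \leq n\tau_a + m/8 \leq m/4$. Lemma~\ref{lemma:tail} with $V_z = \frac{1}{2} {\bf 1}(z \in R_m)$ and $t = m/4$ gives
$$ \pr(|R_m| \geq m/2) \ \leq \ \exp\left( -\frac{m}{4} + \frac{3}{4} \cdot \frac{m}{4} \right) \ = \ e^{-m/16} .$$
The sum over integers $m \geq 32k$ is at most $17 e^{-2k}$, which is less than $\delta/2$ by (\ref{eq:k}). $\Box$

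\subsection{A round that misses the pool: Proof of Lemma~\ref{lemma:miss}}

Fix $x$ as in the lemma, and consider the state at the start of the round. Balls at levels up to $b \leq \lg(n/2k)$ have at least $k$ points, so (W1) does not affect them.

\emph{First, all estimates at levels up to $a$ are available.} One of the round's queries takes the unqueried point with least $T_z$. This point is outside $R_m$, so all points with $T_z \leq \tau_a$ have already been queried. They include all query sets at levels up to $a$, so the previous update made these estimates available. (There was a previous round, because the ball defining $L_1(x)$ has a nonempty query set.)

\emph{Second, $U_\ell = \emptyset$ for all $\ell \leq b$.} Otherwise the focused step works at some level $\ell \leq b$, and $\ell > a$ by the first claim. Every $u \in U_\ell$ has $\yh_{\ell-1}(u) = \,!$, and thus $L_2(u) \geq \ell$ by Lemma~\ref{lemma:levels}(b). So the set $S$ of Figure~\ref{fig:round} lies in $R_m$. As the round misses $R_m$, all of $S$ has already been queried. Hence, for $u \in U_\ell$, all balls in $\B_\ell(u)$ have estimates. So do the remaining balls of $\M_\ell(u)$, since they belong to $\M_{\ell-1}(u)$. This contradicts $\yh_\ell(u) = \bot$.

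Now let $j$ be the largest level in $[a,b]$ with $\yh_j(x) \neq \bot$; it exists by the first claim. This estimate is not a conflict: if $j < b$ because $x \notin U_{j+1}$, and if $j = b$ by Lemma~\ref{lemma:levels}(b). By Lemma~\ref{lemma:levels}(a), it therefore equals $g^*(x)$, and no larger level ever receives the value $-g^*(x)$. So $\yh(x) = g^*(x)$ from now on. $\Box$

\subsection{Label complexity: Proof of Theorem~\ref{thm:main}}

With probability at least $1-\delta$, the events of Lemmas~\ref{lemma:accurate} and \ref{lemma:pool} both hold. Take any integer $m$ with $32k \leq m \leq n$. The first $m$ queries are spread over at least $m/2 > |R_m|$ rounds, and no point is queried twice, so one of these rounds misses $R_m$. By Lemma~\ref{lemma:miss}, every $x$ with $L_1(x) \leq a$ and $L_2(x) \leq b$ is labeled correctly from the $m$th query onward. This is the global form of the theorem.

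Finally, suppose $L_2(x) \leq \lg(n/2k)$ and that $m \geq m_o(x)$ queries have been made. Then $32k \cdot 2^{L_1(x)} \leq m \leq n$, so $L_1(x) \leq a$. Also
$$ \sum_{\ell=0}^{L_2(x)} |\Delta_\ell| \tau_\ell \ \leq \ \frac{4k}{n} \sum_{\ell=0}^{L_2(x)} |\Delta_\ell| \, 2^\ell \ \leq \ \frac{m}{8},$$
so $L_2(x) \leq b$. Thus $\yh(x) = g^*(x)$. $\Box$

\section{Technicalities: the two waiting rules}
\label{sec:rules}

Each example below drops one rule and contradicts the theorem even with the constants of \cite{DF23}. In both, $\gamma = 1/4$, $\delta = 1/10$, and $k = \lceil (192/\gamma^2) \ln(4|\B|/\delta) \rceil$.

\subsection{Example: Dropping (W1)}

Let $\eta \equiv 1/2$, and let $\B$ consist of two complementary halves of $X$ and all singletons. Every point has $L_1 = L_2 = 0$ and $m_o = 32k$, which is less than $n$ for large $n$. Once all points are queried, the singletons force $\yh(x) = Y_x$. These labels are all correct with probability only $(3/4)^n$.

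\subsection{Example: Dropping (W2)}

Suppose that once the balls in $\B_\ell(x)$ have estimates, $\PL_\ell(x)$ is recomputed each round from whichever minimal balls have them. Take a large integer $h$, and let $n$ be a power of two much larger than $2^h k$. Fix distinct points $x,u$ and use five balls:
\begin{itemize}
\item $A \ni x,u$ of size $n/2$, and $A' = (X \setminus A) \cup \{u\}$, both at level $0$;
\item $P$ of size $n/2^{h+1}$, with $x \in P \subset A \setminus \{u\}$, at level $h$;
\item $N$ of size $n/2^{h+2}$, with $N \cap A = \{x,u\}$, at level $h+1$;
\item $P'$ of size $n/2^{h+4}$, with $x \in P' \subset N \setminus \{u\}$, at level $h+3$.
\end{itemize}
Let $\eta = 1$ on $A \cup P'$ and $\eta = -1$ elsewhere. Then $A, P, P'$ have bias $1$, while $A', N$ have bias below $-\gamma$. Thus $L_1(x) = 0$, $L_2(x) = h+3$, and $m_o(x) \leq 32k\,(1 + \frac12 + \frac12 + \frac12) = 80k$.

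With probability greater than $1/2$, the run is accurate and the following all hold.
\begin{enumerate}
\item[(i)] $F = \Gamma(A) \cup \Gamma(A') \cup \Gamma(N)$ has fewer than $80k$ points. (Its expected size is at most $6k$.)
\item[(ii)] Each of $P, P'$ has a point $z \neq x$ with $\tau_\ell/2 < T_z \leq \tau_\ell$, where $\ell$ is the level of the ball. (Each fails with probability at most $e^{-(k-1)}$.)
\item[(iii)] More than $160k$ points have $T_z \leq \tau_h/2$. (Their number is binomial with mean $2^{h+1}k$.)
\end{enumerate}
While $P$ and $P'$ lack estimates, only $u$ can have a conflict. Indeed, the one other candidate is $x$, and $A$ is not minimal for $x$ at any level where $N$ counts. Once $A$ and $A'$ have estimates, $u$ does have a conflict at levels $0$ through $h$. So the focused queries exhaust $F$ and then stop. The two points in (ii) are outside $F$, and by (iii) background queries do not reach them in $80k$ rounds.

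After round $80k$, therefore, $A, A', N$ have estimates and $P, P'$ do not. So $\yh_\ell(x)$ is $-1$ at levels $h+1$ and $h+2$, and is $\bot$ or $0$ at all larger levels. The output is $\yh(x) = -1 \neq g^*(x)$, although at least $m_o(x)$ queries have been made.

\end{document}
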